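# Learning the Instrument: Optimal Off-Policy Estimation for Action-Dependent Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When an agent's actions alter its environment, the drift in performance seen in logged data need not be the drift that a new policy would cause. Chandak et al. (2022) describe the latter by an auto-regression and give a strong consistency theorem for OPEN, their estimator of its coefficient. That theorem covers one lag, assumes that one particular instrument is relevant, and does not bound the error. We determine when the coefficients can be estimated, and how accurately.

For any number of lags, we give an estimator that is strongly consistent under a weaker condition. For finite first-order processes with uniformly exploratory logging, this condition is also necessary. If the data settle to an ergodic law that identifies the coefficients, the estimator is asymptotically normal, with the smallest variance achievable by any instruments and doubly robust corrections. No mixing rate is needed. For stable dynamics and a fixed logging policy, a local minimax bound shows that no other estimator does better. The gain over OPEN can be exponential in the episode length.

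## 1 Introduction

Many decision problems are changed by the decisions made in them. Machines wear according to how they are driven, and users adapt to what they are shown. Evaluating a policy off-line then requires knowing how its performance would evolve under its own actions.

Chandak et al. (2022) reduce this question to an auto-regression on importance sampling estimates of past performance. Noise in these estimates biases least squares, so their method, OPEN, uses the previous estimate as an instrument. Their main result (Theorems 3 and 4) is strong consistency for a linear model with one lag. They leave longer lags and a doubly robust version to future work, and list the lack of confidence intervals as a limitation. Their instrument can also be useless when the data are informative. This leads us to ask:

> *When can the dynamics of a policy's performance be learned off-policy, and what is the smallest possible error?*

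**Contributions:** We construct a pilot estimator $\hat\theta_n$ and a refinement $\tilde\theta_n$. They allow any number of lags, adaptive behavior policies, and infinitely many environments.

- Both are strongly consistent if the observed past predicts performance along some subsequence of sample sizes. The pilot comes with a rate and with finite-sample confidence sets (Theorems 1 and 2).
- For finite first-order processes with uniformly exploratory logging, either the pilot has error $O(\sqrt{\ln\ln n/n})$ or the coefficient is not identifiable (Theorem 3).
- If the data settle to an identifying ergodic law, the refinement attains the efficiency bound and estimates its own variance (Theorem 4). Theorem 5 is the matching lower bound.

The efficiency result rests on two ideas. **(a)** The instrument and the doubly robust correction are learned together by online gradient descent. The estimating equation remains a martingale, and a regret bound replaces convergence rates for the fitted functions. **(b)** The loss is chosen so that its excess value is the squared distance to a rescaled efficient estimating function. This remains true when the efficient variance is singular.

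## 2 Related Work

The closest work is Chandak et al. (2022), from which we take the model and the double importance weighting. Thomas et al. (2017) and Shimizu et al. (2025) forecast performance under changes that do not depend on the agent. Our control variates are those of doubly robust evaluation (Jiang and Li, 2016). Xia et al. (2024) and Zhang et al. (2025) give finite-sample bounds for prescribed instruments. Oprescu et al. (2025) study efficiency for adaptively assigned instruments with independent units.

Optimal instruments are classical for independent data (Chamberlain, 1987; Newey, 1990) and for Markov chains with martingale-difference residuals (Wefelmeyer, 1996). Our residuals are serially correlated and heteroskedastic, and the best instrument can depend on the whole past. The variance bound for such problems is due to Hansen (1985) and Hansen et al. (1988). Our bound is theirs with control variates added, and we use their martingale approximation. Anatolyev (2003) characterizes the optimal instrument, and West et al. (2009) build feasible estimators from instruments that are linear in lagged variables. To our knowledge, no earlier estimator attains the full bound under boundedness and ergodicity alone.

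Combining regret bounds with the ergodic theorem is an idea from universal prediction (Györfi et al., 1999). Our confidence sets invert moment tests, as in Anderson and Rubin (1949). The invariant polytope in the proof of Theorem 3 follows Heller (1965).

## 3 Non-Stationary Decision Processes

The agent meets partially observable Markov decision processes (POMDPs) $M_1,M_2,\ldots$ from a set $\mathcal M$. In episode $i$ it runs a behavior policy $\beta_i$ and sees $H_i=(O_i^t,A_i^t,R_i^t)_{t=1}^T$. The next POMDP is drawn from an unknown kernel $\mathcal T(M_i,H_i,\cdot)$. The policy $\beta_i$ is logged, and may be any function of $i$ and the earlier episodes.

**Notation:** The observation and action sets are finite, and rewards are bounded in absolute value by $R_{\max}$. The set $\mathcal M$ and the hidden state set are standard Borel spaces. The process is *finite* if both are finite, as in Chandak et al. (2022). We call $W_i=(\beta_i,H_i)$ the *record* of episode $i$, and write $\mathcal F_i=\sigma(W_j:j\le i)$.

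Fix an evaluation policy $\pi$, and let $J_i$ be its expected return in $M_i$. The per-decision importance sampling estimate of $J_i$ is
$$\hat J_i=\sum_{t=1}^T\rho_i^tR_i^t,\qquad \rho_i^t=\prod_{s\le t}\frac{\pi(O_i^s,A_i^s)}{\beta_i(O_i^s,A_i^s)},\qquad \rho_i=\rho_i^T.$$
For $p\ge1$ lags and $\vartheta\in\mathbb R^p$, put
$$X_i=(\hat J_{i+p-1},\ldots,\hat J_i)^\top,\qquad e_i(\vartheta)=\rho_{i+p-1}\hat J_{i+p}-\vartheta^\top X_i.$$
Norms are Euclidean for vectors and Frobenius for matrices.

**Problem Statement:** Given $W_1,\ldots,W_n$, estimate the vector $\theta$ of Assumption 2 below, which governs how the performance of $\pi$ changes when $\pi$ is executed.

## 4 Understanding Structural Assumptions

**Assumption 1.** There is a constant $\kappa$ with $\pi(o,a)\le\kappa\beta_i(o,a)$ for all $o,a,i$.

**Assumption 2.** There is $\theta\in\mathbb R^p$ such that $e_i:=e_i(\theta)$ satisfies $\mathbb E[e_i\mid\mathcal F_{i-1}]=0$ for all $i$.

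Assumption 1 is the support assumption of Chandak et al. They also assume *higher-order stationarity*: the law of $J_{i+1}$ depends on $M_i$ only through recent performances, by a rule that does not vary with $i$. In the linear case, its mean under $\pi$ is $\theta_1J_i+\dots+\theta_pJ_{i-p+1}$. By their Theorem 1, $\rho_i\hat J_{i+1}$ is conditionally unbiased for this mean. Since $\hat J_i$ is conditionally unbiased for $J_i$, Assumption 2 follows by the tower property.

A *finite first-order process with coefficient $\theta$* will mean a finite process that satisfies their assumption for $\pi$, with $\mathbb E_\pi[J_{i+1}\mid M_i]=\theta J_i$.

Their remaining assumption is $\operatorname{Cov}(\hat J_{i-1},\hat J_i)\ne0$. Two examples with a single action show that it is neither necessary nor sufficient.

- Let each reward be a fresh fair sign, announced by the observation in the preceding episode. The covariance is zero, but the announcement is a perfect instrument.
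- Let a machine pay 1 while it works and 0 after it breaks. It starts working with probability $1/2$ and survives each episode with probability $\theta\in(0,1)$. The covariance is $\Pr(J_i=1)\Pr(J_{i-1}=0)>0$. The data laws for different $\theta$ are mutually absolutely continuous, so no estimator is consistent.

Their theorem should therefore be read with the hypothesis that its proof uses: $n^{-1}\sum_{i\le n}\hat J_{i-1}\hat J_i$ has a nonzero limit. We weaken this as follows.

By Assumption 1, the records lie in a compact set on which $\rho_i$ and $\hat J_i$ are continuous. A stationary law $Q$ for $(W_i)_{i\in\mathbb Z}$ is a *limit law* of the observed path if, along some subsequence of $n$,
$$\frac1n\sum_{i\le n}F(W_i,\ldots,W_{i+k})\to\mathbb E_QF(W_0,\ldots,W_k)$$
for every $k$ and every continuous $F$. By compactness, every subsequence has a further subsequence that defines a limit law. We call $Q$ *identifying* if
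$$\mathbb E_Q[xx^\top]\succ0,\qquad x=\mathbb E_Q[X_0\mid\mathcal F_{-1}].$$
For $p=1$, this says only that the best forecast of performance from the past is not identically zero. If $v^\top x=0$ for some $v\ne0$, then under $Q$ Assumption 2 cannot distinguish $\theta$ from $\theta+v$.

The central limit theorem needs one more notion. The records *settle* to a stationary ergodic law $Q$ on an event $\mathcal E$ if $\mathcal E$ is a disjoint union of events $\mathcal E_0,\mathcal E_1,\ldots$ with the following property. Restricted to $\mathcal E_r$, the law of $(W_{1:r},W_{r+1:\infty})$ is absolutely continuous with respect to the product of the law of $W_{1:r}$ and $Q$.

**Remark 1.** Settling is automatic for a finite process with a fixed behavior policy. The chain $M_i$ enters one of finitely many closed irreducible classes. From any state of that class, the law of the records is bounded by a constant times the stationary law of the class, which is ergodic.

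## 5 Model-Free Policy Evaluation

### 5.1 Instruments and Control Variates

Encode a record by its policy probabilities, the indicators of its observations and actions, and the hyperbolic tangents of its rewards. Let $z_i^1,z_i^2,\ldots$ list all monomials in the coordinates of $W_{i-1},W_{i-2},\ldots$. These are our candidate instruments. Let $c_i^1,c_i^2,\ldots$ list all products
$$q\cdot\big(\mathbf 1\{A_i^t=a\}-\beta_i(O_i^t,a)\big),\tag{1}$$
where $q$ is a monomial in the coordinates known before $A_i^t$ is drawn. These are our control variates.

Order both lists so that the $k$th entry looks back at most $k$ records, and set it to zero for $i\le k$. All entries lie in $[-1,1]$.

### 5.2 Bias Reduction

The pilot tests all instruments at all sample sizes. With $\tau_{k,m}=\sqrt{m\ln(4k\log_2(2m))}$, define
$$\Gamma_n(\vartheta)=\max_{k,m\le n-p}\frac1{\tau_{k,m}}\Big|\sum_{i\le m}z_i^ke_i(\vartheta)\Big|.$$
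Minimizing $\Gamma_n$ is a linear program that uses neither $\kappa$ nor $R_{\max}$. Let $\hat\theta_n$ be its solution of least norm.

**Theorem 1.** *Let $b(\vartheta)=\kappa^TTR_{\max}(\kappa^T+\|\vartheta\|_1)$ and $y\ge2$. Under Assumptions 1 and 2, with probability at least $1-6(p+1)4^{-y}$, the vector $\theta$ lies in all of the sets*
$$C_n=\{\vartheta:\Gamma_n(\vartheta)\le2(p+1)b(\vartheta)\sqrt y\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold almost surely.*

*(a) If some limit law is identifying, then $\hat\theta_n\to\theta$.*

*(b) If every limit law is identifying, then $\|\hat\theta_n-\theta\|$ and the diameter of $C_n$ are $O(\sqrt{\ln\ln n/n})$.*

See Appendix B.1 for both proofs. For $p=1$, part (a) applies whenever $n^{-1}\sum\hat J_{i-1}\hat J_i$ fails to converge to zero. It thus covers every case in which the consistency proof for OPEN applies.

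Call the logging *uniformly exploratory* if $\varepsilon\nu\le\beta_i\le\nu/\varepsilon$ for all $i$, for some policy $\nu$ and some $\varepsilon>0$. This holds for a fixed behavior policy. It also follows from Assumption 1 when $\pi$ has full support.

**Theorem 3.** *Consider a finite first-order process whose performance is not zero on all of $\mathcal M$. Suppose Assumption 1 holds and the logging is uniformly exploratory. There is an event $\mathcal E$ with these properties.*

*(a) Almost surely on $\mathcal E$, every limit law is identifying.*

*(b) For each $\theta'\in(0,1)$ there is a finite first-order process with coefficient $\theta'$, started at nonzero performance, whose data law under the same logging rule dominates the true data law restricted to $\mathcal E^c$.*

See Appendix B.2 for the proof. An estimator that is consistent for the process in (b) converges to $\theta'$ on $\mathcal E^c$. So $\hat\theta_n$ can fail only where $\theta$ is not identifiable.

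### 5.3 Variance Reduction

Suppose the records settle to an identifying law $Q$. Under $Q$, an *estimating function* is $\psi=ze_0+c$, where $z\in L^2(\mathcal F_{-1})$. Here $c$ is a sum of terms (1) for episode 0, in which each $q$ may be any square-integrable function of what is known before the action. The *slope* of $\psi$ is $d(\psi)=\mathbb E_Q[zX_0]$. Writing $\psi_i$ for its time shifts, define the efficiency bound $\Sigma$ by
$$v^\top\Sigma v=\inf_{\psi:\,d(\psi)=v}\ \lim_{n\to\infty}\frac1n\operatorname{Var}_Q\Big(\sum_{i\le n}\psi_i\Big).\tag{2}$$
Lemma 1 in the appendix shows that the right side is a quadratic form. It is the best variance for $v^\top\theta$ available to an oracle that knows $Q$ and picks the instrument and the doubly robust correction.

We attain it as follows. Put $K=\lceil\ln n\rceil$, $n_0=\lceil\sqrt n\rceil$ and $\bar\theta=\hat\theta_{n_0}$. Split the episodes after $n_0$ into $N=\lfloor(n-n_0)/K\rfloor$ consecutive blocks of length $K$. Let $I_j$ be block $j$ without its last $p$ episodes, and define the vector $\xi_j$ and the $2K\times p$ matrix $\Delta_j$ by
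$$\xi_j(\vartheta)=\sum_{i\in I_j}\big(z_i^1e_i(\vartheta),\ldots,z_i^Ke_i(\vartheta),c_i^1,\ldots,c_i^K\big)^\top=\xi_j(0)-\Delta_j\vartheta.$$
For weights $V\in\mathbb R^{p\times2K}$, the loss on block $j$ is
$$L_j(V)=\frac1K\|V\xi_j(\bar\theta)\|^2+\Big\|\frac1KV\Delta_j-I\Big\|^2.$$
The first term measures variance, and the second keeps the instrument relevant. Start from $V_1=0$. Let $V_{j+1}$ be the projection of $V_j-n^{-1/2}\nabla L_j(V_j)$ onto $\{\|V\|\le K\}$. Then $\tilde\theta_n$ is the solution of
$$\sum_{j\le N}V_j\xi_j(\vartheta)=0.\tag{3}$$
As a safeguard, set $\tilde\theta_n=\hat\theta_n$ unless (3) has a unique solution and it lies within $n^{-1/2}\ln n$ of $\hat\theta_n$. The variance estimate is $\hat\Sigma_n=\hat D^{-1}\hat\Omega\hat D^{-\top}$, where
$$\hat D=\frac1{NK}\sum_jV_j\Delta_j,\qquad\hat\Omega=\frac1{NK}\sum_jV_j\xi_j(\bar\theta)\xi_j(\bar\theta)^\top V_j^\top.$$

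**Theorem 4.** *Under Assumptions 1 and 2, $\tilde\theta_n\to\theta$ whenever $\hat\theta_n\to\theta$. If the records settle to an identifying law on an event $\mathcal E$ of positive probability, then conditionally on $\mathcal E$,*
$$\sqrt n(\tilde\theta_n-\theta)\Rightarrow\mathcal N(0,\Sigma),\qquad\hat\Sigma_n\to\Sigma\ \text{ in probability}.$$

See Appendix B.3 for the proof. In particular, Wald intervals for $v^\top\theta$ have asymptotically exact coverage when $v^\top\Sigma v>0$.

The last theorem compares $\tilde\theta_n$ with all estimators. Call $\theta$ *stable* if $1-\sum_k\theta_ks^k$ has no complex zero with $|s|\le1$. A *loss* is a bounded continuous function $\ell\ge0$ on $\mathbb R^p$ with convex, symmetric sublevel sets.

**Theorem 5.** *Let $Q$ be as in Theorem 4, with a fixed behavior policy $\beta$ and stable $\theta$. Let $\lambda_n\to\infty$ arbitrarily slowly. For each $u\in\mathbb R^p$ and all large $n$, there is a process $P_{n,u}$ logged by $\beta$, with rewards bounded by $R_{\max}+\lambda_n+1$, that satisfies Assumption 2 with $\theta_{n,u}=\theta+\Sigma u/\sqrt n$. The law of its first $n$ records is contiguous to $Q$. For every estimator sequence $\theta_n^\dagger$ and every loss,*
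$$\sup_{F\subset\mathbb R^p\text{ finite}}\ \liminf_{n\to\infty}\ \max_{u\in F}\ \mathbb E_{P_{n,u}}\ell\big(\sqrt n(\theta_n^\dagger-\theta_{n,u})\big)\ \ge\ \mathbb E\,\ell\big(\mathcal N(0,\Sigma)\big),$$
*with equality for $\tilde\theta_n$. If $p=1$, $\theta\ne0$, and $Q$ has finitely many reward values, each $P_{n,u}$ can be taken to be a finite first-order process.*

See Appendix B.4 for the proof. By the last sentence, finiteness and higher-order stationarity for $\pi$ do not permit a smaller variance.

## 6 Analysis of an Example

***How large can the gain over OPEN be?***

Let $\sigma_i\in\{\pm1\}$ be a stationary Markov chain with $\mathbb E[\sigma_{i+1}\mid\sigma_i]=\theta\sigma_i$, where $0<\theta<1$. The first observation of episode $i$ reveals $\sigma_i$, the last reward equals $\sigma_i$, and all other rewards are zero. There are two actions, neither of which has any effect. Take $\pi$ deterministic and $\beta$ uniform, so that $\mathbb E\rho_i^2=2^T$.

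The unweighted OPEN estimator uses the estimating function $\rho_{i-1}\sigma_{i-1}e_i$. Its terms are uncorrelated and its slope is $\theta$, so its asymptotic variance is $4^T(2^T-\theta^2)/\theta^2$.

The weighted OPEN estimator is a ratio. Its numerator averages $\sigma_{i-1}\sigma_{i+1}$ over triples of consecutive episodes that follow $\pi$, and has asymptotic variance $8^T(1-\theta^4)+O(4^T)$. Its denominator averages $\sigma_{i-1}\sigma_i$ over such pairs, and has asymptotic variance $O(4^T)$. By the delta method, the ratio also has variance of order $8^T$.

Now take $z_i=\sigma_{i-1}$ and $c_i=-\sigma_{i-2}\rho_{i-1}\sigma_i(\rho_i-1)$. Up to boundary terms, $\sum_i\psi_i=\sum_i\sigma_{i-1}\rho_i(\sigma_{i+1}-\theta\sigma_i)$. Hence $\Sigma\le2^T(1-\theta^2)/\theta^2$. The asymptotic variance of $\tilde\theta_n$ is smaller than that of either OPEN estimator by a factor of order at least $4^T$.

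## 7 Conclusion

We extended the consistency theorem for OPEN to any number of lags and removed its reliance on a designated instrument. For data that settle to an ergodic law, identifiability alone suffices for root-$n$ estimation at the efficiency bound. Efficient estimation when the logging policies never settle remains open.

## Appendix A: FAQs

**A.1 Does a stationary law $Q$ mean that the environment stops changing?** No. Stationarity concerns the law of the record sequence. Under $Q$, the POMDP and the performance of $\pi$ can keep changing in response to the agent's actions. Theorems 1–3 do not assume that the records settle.

**A.2 What are the limitations?** Like the theorem they extend, our results concern $\theta$. A forecast also needs an estimate of current performance. Theorem 4 is asymptotic, and its normal approximation may take hold slowly. Theorem 5 lets the reward range grow slowly, and does not rule out gains from knowing the number of POMDPs. We report no experiments.

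## Appendix B: Proofs for Theoretical Results

### B.1 Bias Reduction

**Proof of Theorem 1.** Fix $k$ and a residue class of $i$ modulo $p+1$. Since $e_i$ is $\mathcal F_{i+p}$-measurable, the terms $z_i^ke_i$ along this class are martingale differences bounded by $b=b(\theta)$. For $r\ge1$, consider their partial sums over $i<2^r$. By the maximal Azuma–Hoeffding inequality, some partial sum exceeds
$$b\sqrt{2^{r+1}y\ln(4kr)}$$
in absolute value with probability at most $2(4kr)^{-y}$. For $2^{r-1}\le m<2^r$, this threshold is at most $2b\sqrt y\,\tau_{k,m}$. A union bound over the classes, $k$ and $r$ gives
$$\Pr\Big(\sup_n\Gamma_n(\theta)>2(p+1)b\sqrt y\Big)\le2(p+1)4^{-y}\Big(\sum_kk^{-2}\Big)^2\le6(p+1)4^{-y}.\qquad\blacksquare$$

**Proof of Theorem 2.** By the last display, $\Gamma=\sup_n\Gamma_n(\theta)$ is almost surely finite. Put
$$\gamma_m=\min_{\|v\|=1}\ \max_{k\le m}\ \frac1{km}\Big|\sum_{i\le m}z_i^kX_i^\top v\Big|.$$
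Since $\tau_{k,m}\le k\tau_{1,m}$, the triangle inequality gives, for all $m\le n-p$ and all $\vartheta$,
$$\gamma_m\|\vartheta-\theta\|\le\big(\Gamma+\Gamma_n(\vartheta)\big)\,\tau_{1,m}/m.\tag{4}$$

Let $Q$ be an identifying limit law. Polynomials are dense in $L^2(\mathcal F_{-1})$, so no nonzero vector is orthogonal to all the vectors $\mathbb E_Q[z_0^kX_0]$. Finitely many of them therefore span $\mathbb R^p$. Hence $\gamma_m$ is eventually bounded away from zero along any subsequence that defines $Q$. Since $\Gamma_n(\hat\theta_n)\le\Gamma$, letting first $n$ and then $m$ tend to infinity in (4) proves (a).

If every limit law is identifying, compactness gives $\liminf_m\gamma_m>0$. Taking $m=n-p$ in (4) gives the rate for $\hat\theta_n$. For $\vartheta\in C_n$ we have $\Gamma_n(\vartheta)\le C(1+\|\vartheta-\theta\|)$. For large $n$ the term in $\|\vartheta-\theta\|$ is absorbed into the left side of (4), which gives the rate for $C_n$. ∎

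The same concentration argument applies to the martingale differences $c_i^k$. So almost surely every limit law has $\mathbb E_Q[z_0^ke_0]=\mathbb E_Q[c_0^k]=0$ for all $k$. By density of polynomials, it satisfies $\mathbb E_Q[e_0\mid\mathcal F_{-1}]=0$ and draws each action from the logged policy. If the records settle to $Q$ on $\mathcal E$, the ergodic theorem shows that $Q$ is almost surely the only limit law there.

### B.2 Exact Identification

**Proof of Theorem 3.** For an episode $h$, let $\nu(h)$ be the product of the probabilities that $\nu$ gives to its actions, and define $\beta_i(h)$ likewise. Only episodes with $\nu(h)>0$ occur. Define the matrices
$$B_h(m,m')=\Pr(H=h\mid m;\nu)\,\mathcal T(m,h,m').$$
For a word $w=h_1\cdots h_k$, possibly empty, let $B_w=B_{h_1}\cdots B_{h_k}$. Regard performance as a column vector $J$ indexed by $\mathcal M$.

Given the past and $M_i=m$, the pair $(H_i,M_{i+1})$ equals $(h,m')$ with probability $B_h(m,m')\beta_i(h)/\nu(h)$. The ratio $\beta_i(h)/\nu(h)$ is bounded above and away from zero. So $M_i$ almost surely enters, and stays in, a closed irreducible class $\mathcal C$ of the stochastic matrix $B=\sum_hB_h$.

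Let $\mu_{\mathcal C}$ be the stationary row vector of that class. Let $\mathcal E$ be the event that $\mu_{\mathcal C}B_wJ\ne0$ for some word $w$.

**Part (a).** For a word $w$ of length $k$, put
$$Z_i^w=\mathbf 1\{H_{i-k:i-1}=w\}\prod_{j=i-k}^{i-1}\frac{\nu(H_j)}{\beta_j(H_j)}.$$
There are finitely many possible episodes, so this is a bounded continuous function of the preceding records. Given $M_{i-k}$ and everything before it, $Z_i^w\hat J_i$ has mean $(B_wJ)(M_{i-k})$. Apply the strong law for bounded martingale differences to each residue class modulo $k+1$. Almost surely, for every $w$,
$$\frac1n\sum_{k<i\le n}Z_i^w\hat J_i-\bar\mu_nB_wJ\to0,$$
where $\bar\mu_n$ is the empirical distribution of $M_1,\ldots,M_n$.

Suppose a limit law is not identifying. Along its subsequence, the average above tends to zero for every $w$. A limit point $\mu$ of $\bar\mu_n$ along that subsequence is a distribution on $\mathcal C$ with $\mu B_wJ=0$ for all $w$. Summing over prefixes of length $j$ gives $\mu B^jB_wJ=0$. Averaging over $j$ gives $\mu_{\mathcal C}B_wJ=0$ for all $w$, so the path lies outside $\mathcal E$.

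**Part (b).** Let $\mathcal C$ be a class with $\mu_{\mathcal C}B_wJ=0$ for all $w$. If there is none, $\mathcal E^c$ is null and the claim is trivial. The distributions $\mu$ on $\mathcal C$ with $\mu B_wJ=0$ for all $w$ form a polytope $\mathcal P$, the intersection of a simplex with a linear subspace. It contains $\mu_{\mathcal C}$.

Each distribution $\mu$ on $\mathcal M$ defines a finite POMDP: draw $m\sim\mu$ into the hidden state and run $m$. Its performance is $\mu J$. Take the vertices of $\mathcal P$ as new POMDPs. All of them have performance zero.

If $\mu$ is a vertex and $\mu B_h\mathbf 1>0$, then $\mu B_h/(\mu B_h\mathbf 1)$ lies in $\mathcal P$. Write it as a convex combination of vertices, and use the weights as the transition probabilities after $h$. After any other episode, stay at $\mu$. The new matrices satisfy
$$\sum_{\mu'}B_h'(\mu,\mu')\,\mu'=\mu B_h,$$
and by induction the same identity holds for words. So the new process, started at a random vertex with mean $\mu_{\mathcal C}$, has the same data law as the old one started from $\mu_{\mathcal C}$.

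Carry this out for every such class. Add a starting POMDP $\mu_0$ with full support on $\mathcal M$ and $\mu_0J\ne0$. After each episode, remain at $\mu_0$ with probability $\theta'$. Otherwise choose one of these classes uniformly and move to a random vertex with mean $\mu_{\mathcal C}$. Performance then equals $\mu_0J$ for a geometric time and zero afterwards, whatever actions are taken. This is a finite first-order process with coefficient $\theta'$.

Up to a null set, $\mathcal E^c$ is a countable union of events $\{H_{1:r}=w,\ M_{r+1}=m\}$ of positive probability, with $r\ge1$ and $m$ in one of these classes. With positive probability, the new process emits $w$ from $\mu_0$ and then jumps to the polytope of that class. It then continues with the data law from $\mu_{\mathcal C}$. This dominates the data law from $m$, because $\mu_{\mathcal C}(m)>0$. ∎

### B.3 Variance Reduction

Expectations are under $Q$ unless stated otherwise. For an estimating function $\psi$, put
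$$\bar\psi=\sum_{l=0}^p\big(\mathbb E[\psi_{-l}\mid\mathcal F_0]-\mathbb E[\psi_{-l}\mid\mathcal F_{-1}]\big).$$
The shifts $\bar\psi_i$ are stationary martingale differences. Each $\psi_i$ is the sum of its martingale increments at times $i,\ldots,i+p$. Regrouping these increments by time shows that
$$\sum_{i=1}^n(\psi_i-\bar\psi_i)\quad\text{is bounded in }L^2\text{ uniformly in }n.\tag{5}$$
So the limit in (2) equals $\mathbb E\bar\psi^2$.

Let $\mathcal L\subset L^2(Q)\times\mathbb R^p$ be the closure of the linear space of pairs $(\bar\psi,d(\psi))$. Because $e_0$ and $X_0$ are bounded, this pair depends continuously on $(z,c)$. Finite combinations of the $z^ke$ and $c^k$ therefore give a dense subset of $\mathcal L$.

**Lemma 1.** *If $Q$ is identifying, (2) defines a positive semidefinite matrix $\Sigma$. There are stationary martingale differences $\phi_i\in\mathbb R^p$ with covariance $\Sigma$ such that $(v^\top\phi_0,v)\in\mathcal L$ for all $v$, and*
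$$\mathbb E\Big[e_i\sum_{l=0}^p\phi_{i+l}\Bigm|\mathcal F_{i-1}\Big]=\Sigma\,\mathbb E[X_i\mid\mathcal F_{i-1}],\qquad\mathbb E[c_i\phi_i\mid\mathcal F_{i-1}]=0\tag{6}$$
*for every control variate $c$.*

**Proof.** Write the orthogonal projection of $(0,v)$ onto $\mathcal L$ as $(v^\top\chi,Dv)$. The matrix $D$ is symmetric, and $v^\top Dv$ is the squared length of the projection. This vanishes only if $\mathbb E[zX_0^\top v]=0$ for all $z$, which forces $v=0$. So $D\succ0$.

The residual of the projection is orthogonal to $\mathcal L$. Thus $\mathbb E[\chi g]=(I-D)d$ for all $(g,d)\in\mathcal L$. Put $\phi_0=D^{-1}\chi$ and $\Sigma=D^{-1}-I$. Then
$$\mathbb E[\phi_0g]=\Sigma d\qquad\text{for all }(g,d)\in\mathcal L.\tag{7}$$
The pair $(v^\top\phi_0,v)$ is the projection of $(0,D^{-1}v)$, so it lies in $\mathcal L$. Hence $\phi_0$ is a martingale difference, and (7) gives $\mathbb E[\phi_0\phi_0^\top]=\Sigma$.

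If $d(\psi)=v$, then (7) and the Cauchy–Schwarz inequality give $\mathbb E\bar\psi^2\ge v^\top\Sigma v$. Conversely, approximate $(v^\top\phi_0,v)$ by pairs $(\bar\psi,d(\psi))$. Make their slopes exactly $v$ by adding vanishing multiples of $p$ fixed estimating functions with independent slopes. This proves (2).

Finally, stationarity gives $\mathbb E[\phi_0\bar\psi]=\mathbb E[\psi_0\sum_{l=0}^p\phi_l]$. Applying (7) with $c=0$ and arbitrary $z$ gives the first identity in (6). Applying it with $z=0$, and with $c$ multiplied by an arbitrary bounded $\mathcal F_{-1}$-measurable variable, gives the second. ∎

**Proof of Theorem 4.** The safeguard gives the first claim. For the rest, we first work under $Q$, with any $\mathcal F_{n_0}$-measurable pilot that always satisfies $\|\bar\theta-\theta\|\le n^{-1/5}$. All bounds are uniform over such pilots. Write $\xi_j=\xi_j(\theta)$ and $D=(I+\Sigma)^{-1}$, and let $\Phi_j$ be the sum of $\phi_i$ over the whole of block $j$.

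**Part (a): regret.** For convex losses, projected gradient descent with step $\eta$ satisfies
$$\sum_j\big(L_j(V_j)-L_j(V)\big)\le\frac{\|V_1-V\|^2}{2\eta}+\frac\eta2\sum_j\|\nabla L_j(V_j)\|^2$$
for every $V$ in the constraint set (Zinkevich, 2003). Here $\eta=n^{-1/2}$, and the weights, block sums and gradients are bounded by a constant times a fixed power of $K$.

Let $L_j^\circ$ be $L_j$ with $\theta$ in place of $\bar\theta$. On the constraint set, $|L_j-L_j^\circ|=O(n^{-1/5}K^{O(1)})$. Therefore
$$\frac1N\sum_j\big(L_j^\circ(V_j)-L_j^\circ(V)\big)\le o(1)\qquad\text{for all }\|V\|\le K,\tag{8}$$
where the right side is deterministic.

**Part (b): excess loss.** Define
$$U_j(V)=\frac1K\|V\xi_j-D\Phi_j\|^2+\Big\|\frac1KV\Delta_j-D\Big\|^2.$$
Expanding the squares and using $I-D=\Sigma D$ gives
$$L_j^\circ(V)-U_j(V)=\frac2K\operatorname{tr}\big(V(\xi_j\Phi_j^\top-\Delta_j\Sigma)D\big)+\text{terms free of }V.$$

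Condition on the past at the start of block $j$. A summand of $\xi_j$ with index $i$ is then orthogonal to every $\phi_{i'}$ in the block except those with $i\le i'\le i+p$. All of these indices lie in the block, by the definition of $I_j$. So (6) shows that $\xi_j\Phi_j^\top-\Delta_j\Sigma$ has conditional mean zero.

The weights $V_j$ are known at the start of block $j$. Taking expectations in (8) and using stationarity gives, for every deterministic $V$ with $\|V\|\le K$,
$$\frac1N\sum_j\mathbb EU_j(V_j)\le\mathbb EU_1(V)+o(1).$$

Fix $\varepsilon>0$. By Lemma 1, there is a $p$-vector $\Psi$ of finite combinations of the $z^ke$ and $c^k$ with
$$\mathbb E\|\bar\Psi-D\phi_0\|^2+\|d(\Psi)-D\|^2<\varepsilon,$$
where $d(\Psi)$ has the slopes as rows. For large $n$, the coefficients of $\Psi$ form a matrix $V$ with $\|V\|\le K$. By (5) and the mean ergodic theorem, $\mathbb EU_1(V)$ converges to the left side of this display. Since $\varepsilon$ is arbitrary,
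$$\frac1N\sum_j\mathbb EU_j(V_j)\to0.\tag{9}$$

**Part (c): expansion.** The vectors $V_j\xi_j-D\Phi_j$ are martingale differences in $j$. By (9), their sum has second moment $o(n)$. By (9) and Jensen's inequality, $\hat D\to D$ in $L^2$. Only $o(n)$ episodes lie outside the blocks. The solution $\vartheta_n$ of (3) therefore satisfies
$$\sqrt n(\vartheta_n-\theta)=\frac{\sqrt n}{NK}\hat D^{-1}\sum_jV_j\xi_j=\frac1{\sqrt n}\sum_{i=1}^n\phi_i+o_P(1).\tag{10}$$

Next, $(NK)^{-1}\sum_j\Phi_j\Phi_j^\top\to\Sigma$ in $L^1$. If $\phi_0$ is bounded, the terms $\phi_i\phi_i^\top$ give the limit by the ergodic theorem. The remaining terms form martingale differences in $j$ of size $O(K^2)$, so their average vanishes. In general, approximate $\phi_0$ in $L^2$ by a bounded martingale difference $\phi_0'$, and use $\mathbb E\|\Phi_j-\Phi_j'\|^2=K\,\mathbb E\|\phi_0-\phi_0'\|^2$.

Together with (9) and the accuracy of the pilot, this gives $\hat\Omega\to D\Sigma D$ in probability. Hence $\hat\Sigma_n\to\Sigma$.

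**Part (d): the actual data law.** For stationary ergodic martingale differences with covariance $\Sigma$, we have $n^{-1/2}\sum_{i=1}^n\phi_i\Rightarrow\mathcal N(0,\Sigma)$ under $Q$ and under every law absolutely continuous with respect to $Q$. This is the stable martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2).

Fix $r$ with $\Pr(\mathcal E_r)>0$. For the analysis only, replace the pilot by $\theta$ whenever its error exceeds $n^{-1/5}$. For large $n$, the first $r$ records affect (3) only through the pilot. Parts (a)–(c) thus hold under the product law in the definition of settling. Absolute continuity transfers both conclusions to the law conditioned on $\mathcal E_r$.

By Theorem 2(b), the conditional probability that the pilot is replaced tends to zero. By the same theorem and (10), so does the probability that the safeguard is used. Summing over $r$ completes the proof. ∎

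### B.4 Optimality

**Proof of Theorem 5.** We tilt the environment in the direction $u^\top\phi$, which satisfies Assumption 2 to first order. We then remove the remaining error with rare reward bonuses. Constants may depend on $u$.

**Part (a): the tilt.** Decompose $s_i=u^\top\phi_i$ into martingale increments along episode $i$, in which moves of the environment alternate with actions. The increment at an action is a control variate, so it is orthogonal to $s_i$ by (6). Its inner product with $s_i$ is also its squared norm, so it is zero. Thus $s_i=\sum_{t=0}^Ts_i^t$, with one increment for each move of the environment.

Let $\eta_i^t$ be $n^{-1/2}s_i^t\mathbf 1\{|s_i^t|\le\sqrt n/4\}$ minus its conditional mean just before that move. Then
$$|\eta_i^t|\le\tfrac12,\qquad\mathbb E\big|\eta_i^t-s_i^t/\sqrt n\big|=O(1/n),\qquad\mathbb E\big(\eta_i^t-s_i^t/\sqrt n\big)^2=o(1/n).\tag{11}$$

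Draw the records with $i\le0$ from $Q$ and keep them hidden. For $i\ge1$, multiply the conditional law of each move of the environment by $1+\eta_i^t$. Actions are still drawn from $\beta$. This defines a decision process $Q_{n,u}$ whose hidden state holds the history.

By (11), stationarity and the ergodic theorem, the following hold under $Q$, with $1\le i\le n$ and $0\le t\le T$:
$$\sum_{i,t}\eta_i^t=\frac1{\sqrt n}\sum_is_i+o_P(1),\qquad\sum_{i,t}(\eta_i^t)^2=u^\top\Sigma u+o_P(1),\qquad\max_{i,t}|\eta_i^t|=o_P(1).$$
Expanding the logarithm gives local asymptotic normality:
$$\ln\frac{dQ_{n,u}}{dQ}\Big|_{\mathcal F_n}=\frac1{\sqrt n}\sum_{i=1}^nu^\top\phi_i-\frac12u^\top\Sigma u+o_P(1).\tag{12}$$
In particular, $Q_{n,u}$ is contiguous to $Q$ on $\mathcal F_n$.

**Part (b): the exact correction.** The violation of Assumption 2 under $Q_{n,u}$ is
$$\delta_i=\mathbb E\Big[\Big(e_i-\frac{u^\top\Sigma X_i}{\sqrt n}\Big)\prod_{l=0}^p\prod_{t=0}^T(1+\eta_{i+l}^t)\Bigm|\mathcal F_{i-1}\Big].$$
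The product has a fixed number of factors, so it equals $1+\sum\eta+O(\sum\eta^2)$. The term of order one vanishes by Assumption 2. After replacing $\eta$ by $s/\sqrt n$, the terms of order $n^{-1/2}$ cancel by (6). So (11) gives $\mathbb E|\delta_i|\le C/n$, and boundedness gives $|\delta_i|\le C$.

Set $r_1=\dots=r_p=0$ and
$$r_{i+p}=\sum_{k=1}^p(\theta_{n,u})_k\,r_{i+p-k}-\delta_i.$$
Then $r_{i+p}$ is $\mathcal F_{i-1}$-measurable. By stability, the impulse response of this recursion is absolutely summable, uniformly for large $n$. Hence $|r_i|\le C'$ and $\mathbb E|r_i|\le C'/n$.

Define $P_{n,u}$ by adding a bonus $\lambda_n\operatorname{sign}(r_i)$ to the last reward of episode $i$, with probability $|r_i|/\lambda_n$, using a fresh coin. The environment continues from the history without bonuses. A bonus enters $\hat J_i$ multiplied by $\rho_i$, and importance ratios have conditional mean one. Given the hidden history and the earlier coins, the new residual therefore has mean
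$$\delta_i+r_{i+p}-\sum_k(\theta_{n,u})_k\,r_{i+p-k}=0.$$
So $P_{n,u}$ satisfies Assumption 2 exactly.

The sum $\sum_{i\le n}|r_i|/\lambda_n$ tends to zero in $Q$-probability, and by contiguity in $Q_{n,u}$-probability. With probability tending to one, no bonus is paid in the first $n$ episodes. The laws of those episodes under $P_{n,u}$ and $Q_{n,u}$ thus differ by $o(1)$ in total variation.

**Part (c): the bound.** We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose a family indexed by a finite-dimensional space is locally asymptotically normal with information $\mathcal I\succ0$, and the rescaled parameter shift is $Gu$. Then the minimax expression in Theorem 5 is at least $\mathbb E\,\ell(\mathcal N(0,G\mathcal I^{-1}G^\top))$.

Apply this to (12) with $u$ in the range of $\Sigma$, where both $\mathcal I$ and $G$ act as $\Sigma$. It gives the claimed bound for $Q_{n,u}$. Since $\ell$ is bounded, part (b) transfers the bound to $P_{n,u}$.

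By (10), (12) and Le Cam's third lemma, $\sqrt n(\tilde\theta_n-\theta)\Rightarrow\mathcal N(\Sigma u,\Sigma)$ under $P_{n,u}$. So $\tilde\theta_n$ attains equality.

**Part (d): finite first-order processes.** Now let $p=1$, and write $\alpha=\theta_{n,u}$, so that $0<|\alpha|<1$ for large $n$. The observed histories $w$ of length at most $n$ that have positive probability under $P_{n,u}$ form a finite tree. Attach to each node a finite POMDP that generates the next episode as $P_{n,u}$ does after $w$. From a node that is not a leaf, move to the corresponding child.

Let $J(w)$ be the performance at node $w$. By Assumption 2, $J$ lies in the linear space $\mathcal R$ of functions $g$ on the nodes that satisfy
$$\mathbb E_\pi[g(\text{child of }w)]=\alpha g(w)\qquad\text{for }|w|<n.$$

The space $\mathcal R$ contains $w\mapsto\alpha^{|w|}$. It also separates any two nodes of equal depth. To see this, go to the node where their paths split, and give its two relevant children different values with $\pi$-weighted sum zero. Multiply these values by $\alpha$ at each level of their subtrees, and use zero elsewhere.

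Thus none of the functionals $g(w)$ and $g(w)\pm g(w')$, for $w\ne w'$, vanishes identically on $\mathcal R$. So some $J'\in\mathcal R$ with $\max_w|J'(w)-J(w)|\le n^{-2}$ has distinct, nonzero absolute values. Change each performance from $J(w)$ to $J'(w)$ by a bonus of $\pm1$, paid with probability $|J'(w)-J(w)|$ and ignored by the transitions. This changes the law of the first $n$ episodes by at most $1/n$ in total variation.

Finally, pair each leaf with a copy whose rewards are negated, and switch between the two with probability $(1-\alpha)/2$ after every episode. The resulting process is finite, and $\mathbb E_\pi[J_{i+1}\mid M_i]=\alpha J_i$ everywhere. Performance determines the POMDP, so higher-order stationarity holds for $\pi$. The conclusions of part (c) are unchanged. ∎
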